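# Serializable Double Greedy in Polylogarithmically Many Rounds for Submodular Functions of Polynomial Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The double greedy algorithm attains the optimal ratio 1/2 for maximizing a nonnegative submodular function, but each of its decisions depends on all earlier ones. Pan et al. parallelized it with concurrency control. Their execution is serializable, but its speed depends on the instance. We show that serializability costs only polylogarithmic factors on every instance of polynomial range. Let $F$ be any submodular function on $n$ elements whose nonzero marginals have absolute value in $[1,M]$. We give an algorithm whose decisions are distributed exactly as a serial run of double greedy, in an order that the algorithm selects without foreseeing the coins. In expectation it uses $O(\log^{20}(nM))$ rounds and $O(n\log^{20}(nM))$ value queries. The freedom to select the order matters: reproducing double greedy under a uniformly random order is P-hard, even for polynomial $M$. Our method also finds a maximal zero set of any monotone, integer-valued supermodular function that vanishes on the empty set and has marginals at most $M$, in $O(\log^{11}(nM))$ expected rounds.

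## 1 Introduction

Cuts, coverage with costs and many other objectives in machine learning are non-monotone submodular functions. The double greedy algorithm of Buchbinder et al. [2] finds a set with half the optimal value in expectation, and no better constant is possible with polynomially many value queries [3]. The algorithm decides one element at a time.

Pan et al. [1] treated these decisions as database transactions and proposed two parallel algorithms. CF-2g ignores conflicts and may lose objective value. CC-2g is *serializable*, meaning that its outcome is that of a serial run, but it must redo failed transactions one by one. They bounded the failures for max cut and for a set cover function, and concluded that one must choose between guaranteed speed and guaranteed optimality. Later work [4, 5, 6] reached a $(1/2-\epsilon)$-approximation in few rounds by replacing double greedy with other algorithms. This left open whether double greedy itself can be run quickly on a general submodular function.

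We show that it can, whenever the marginals have polynomial range. The main device is *exponential backoff*. Each element has a rate at which it offers its transaction. The rate is halved when a conflict test fails and doubled when it passes. We analyze the test in hindsight: if the elements of a batch go on to pass many later tests, then the algorithm's own future shows that the present test was likely to pass.

Our contributions are as follows.

1. We give BO-2g, a serializable parallel double greedy algorithm for submodular functions whose nonzero marginals have absolute value in $[1,M]$. For nonnegative functions it keeps the ratio 1/2 exactly.
2. We prove that BO-2g uses $O(\log^{20}(nM))$ rounds and $O(n\log^{20}(nM))$ queries in expectation. No sparsity or other structure is assumed.
3. We prove that a uniformly random order, which suffices for greedy maximal independent set [7, 8], makes double greedy P-hard to reproduce.
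4. We obtain algorithms with polylogarithmically many rounds for inclusion-minimal submodular covers (for polynomially bounded integer values) and for maximal common independent sets of polynomially many matroids (given rank oracles).

Sec. 2 recalls the serial algorithm, and Sec. 3 defines serializability and measures conflicts. Sec. 4 presents BO-2g and Sec. 5 analyzes it. Full proofs are in the appendices.

## 2 Submodular Maximization

Let $|V|=n$. For a set function $f$ and $e\notin S$, write $f(e\mid S)=f(S+e)-f(S)$. The function $F:2^V\to\mathbb R$ is *submodular* if $F(e\mid S)$ is non-increasing in $S$. Throughout we make the following assumption, with $M\ge1$ known.

**Range assumption.** Every marginal $F(e\mid S)$ is zero or has absolute value in $[1,M]$.

This covers every integer-valued function with marginals at most $M$ in absolute value. We access $F$ by value queries. A *round* is a set of queries that depends only on earlier rounds [9].

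**The serial double greedy algorithm.** The state is a pair $A\subseteq B$, initially $(\emptyset,V)$. An undecided element $e\in B\setminus A$ has gains

$$a_e=F(A+e)-F(A),\qquad b_e=F(B-e)-F(B).$$

Its transaction *accepts* $e$ (adds it to $A$) with probability

$$\frac{[a_e]_+}{[a_e]_++[b_e]_+},\tag{1}$$

and otherwise *rejects* it (removes it from $B$). By submodularity, $a_e+b_e\ge0$ and both gains are non-increasing during a run. Thus (1) is undefined only when $a_e=b_e=0$. In that case we allow either action.

Let $O^*$ be optimal, with value $F^*$, and let $O=(O^*\cup A)\cap B$. The analysis in [2] shows that, in any state and for any undecided element, the expected decrease of $F(O)$ in one transaction is at most half the expected increase of $F(A)+F(B)$. Both quantities vanish when $a_e=b_e=0$.

## 3 Serializability and Conflicts

A *transcript* lists all elements, in some order, together with their decisions.

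**Definition 3.1.** A random transcript is a *serial execution* if, conditional on any prefix and on the identity of the next element, that element is accepted with probability (1), evaluated in the state produced by the prefix. An algorithm is *serializable* if it outputs a serial execution.

Equivalently, a scheduler picks the next element from the past and its own randomness, and only then is the element's coin tossed. Summing the inequality of [2] along a serial execution gives $\mathbb EF(A)\ge F^*/2$ for nonnegative $F$.

**Classes.** An undecided element is *forced* if $a_e\le0$ or $b_e\le0$. The forced elements form one class, and they can all be decided at once because gains never increase. Every other undecided element belongs to a class $(\alpha,\beta)$, where $\alpha,\beta\in\{1,2,4,\dots\}$, $a_e\in[\alpha,2\alpha)$ and $b_e\in[\beta,2\beta)$.

A *phase* works on one class $Q$. We describe the case $\alpha\le\beta$. The other case is identical after replacing $F$ by $S\mapsto F(V\setminus S)$, which exchanges acceptance and rejection.

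**Penalties.** A *penalty* is a monotone supermodular function $\psi$ with $\psi(\emptyset)=0$. For disjoint $S$ and $S'$ it satisfies

$$\sum_{e\in S'}\psi(e\mid S)\le\psi(S\cup S')-\psi(S)\le\sum_{e\in S'}\psi(e\mid S\cup S'-e).\tag{2}$$

Let a superscript $0$ refer to the start of the phase. For $S\subseteq Q$ define

$$\varphi(S)=\frac1\alpha\Big(\sum_{e\in S}a^0_e-F(A^0\cup S)+F(A^0)\Big),\qquad
\chi(S)=\frac1\beta\Big(\sum_{e\in S}b^0_e-F(B^0\setminus S)+F(B^0)\Big).$$

Both are penalties. If $X$ and $Y$ are the elements accepted and rejected so far in the phase, the current gains are

$$a_e=a_e^0-\alpha\,\varphi(e\mid X),\qquad b_e=b_e^0-\beta\,\chi(e\mid Y).$$

Every marginal of $e$ between $A^0$ and $B^0$ lies in $[-b^0_e,a^0_e]$. Hence the marginals of $\chi$ are at most $4$, and those of $\varphi$ are at most $4\beta/\alpha\le4M$. This second bound is the main difficulty, since one acceptance can conflict with very many transactions.

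We write $\varphi_X(S)=\varphi(X\cup S)-\varphi(X)$ and define $\chi_Y$ likewise. These are penalties on the undecided elements of $Q$.

## 4 Backoff for the Double Greedy Algorithm

Fix any order on $V$, and let $S_{<e}$ and $S_{>e}$ be the parts of $S$ before and after $e$. Let $G(p)$ denote a random subset of $G$ that contains each element independently with probability $p$. The parameters are

$$\ell=\lceil\log_2(8nM)\rceil,\quad H=512\ell,\quad r=64H,\quad J=\ell+8,\quad\delta=2^{-16}\ell^{-3},\quad\eta=\delta^2,\quad T=C\ell^9,$$

where $C$ is a large absolute constant. We also use thresholds $\theta_k=2^{\ell-1-k}$ for $0\le k\le\ell$, so that $\theta_0\ge4M$ and $\theta_\ell=1/2$.

**Algorithm 1: BO-2g.** Start from $(A,B)=(\emptyset,V)$ and run the following phase until $A=B$.

1. Compute all gains and let $Q$ be a largest class.
2. If $Q$ is the forced class, accept its elements with $b_e\le0$, reject the others, and end the phase.
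3. Otherwise make every element of $Q$ *active* at level $0$. Repeat $T$ times, or until no element is active:
   - Let $G$ be the set of active elements on a most populated level $j$. Run Batch$(G,j)$.
   - Move the elements that Batch found eligible to level $\max(j-1,0)$. Move the rest of $G$ to level $\min(j+1,J)$.
   - *Retire*, for the rest of the phase, each active element that is decided or has $\varphi(e\mid X)>\eta/2$ or $\chi(e\mid Y)>\eta/2$.

**Algorithm 2: Batch$(G,j)$.** Put $t=2^{-j}/H$, $s=t\alpha/\beta$ and $p=1-(1-s/2)^H$.

1. Draw independent uniform $u_e\in[0,1]$ for $e\in G$. The candidates for acceptance and rejection are
$$R=\{e:u_e<s\},\qquad W=\{e:s\le u_e<s+4t\}.$$
2. *Accept test.* Run Alg. 3 with $\psi=\varphi_X$.
3. *Reject test.* Draw independent samples $W^1,\dots,W^r\sim G(4t)$. An element $e\in G$ passes if
$$\hat\mu_e:=\frac1r\sum_{i=1}^r\chi_Y(e\mid W_{<e}\cup W^i_{>e})\le\frac1{32}.$$
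4. An element is *eligible* if it passes both tests. Let $X'$ be the set of eligible elements of $R$. For eligible $e$ and $Z\subseteq W$ put
$$a_e=a_e^0-\alpha\,\varphi(e\mid X\cup X'_{<e}),\qquad b_e(Z)=b_e^0-\beta\,\chi(e\mid Y\cup Z_{<e}).$$
5. Let $\Gamma(Z)=\{e\text{ eligible}: s\le u_e<s+s\,b_e(Z)/a_e\}$. Starting from $Z_0=\emptyset$, compute $Z_{i+1}=\Gamma(Z_i)$ until a fixed point $Y'$ is reached.
6. Accept $X'$ and reject $Y'$, listing them in the fixed order of $V$. All other elements stay undecided.

**Algorithm 3: Accept test.**

1. Draw $P_0\sim G(p)$. For $k=1,\dots,\ell$, form $P'_k$ by deleting each element of $P_{k-1}$ independently with probability $\delta$, and set
$$P_k=\{e\in P'_k:\psi(e\mid P'_k-e)\le\theta_k\}.$$
The set $P=P_\ell$ is the *padding*.
2. Set $S_0=R$. For $k=1,\dots,\ell$, compute for every $e\in G$
$$m^k_e=\psi\big(e\mid (S_{k-1})_{<e}\cup P_{>e}\big),$$
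and set $S_k=\{e\in S_{k-1}:m_e^k\le\theta_k\}$.
3. An element $e\in G$ passes if $m_e^k\le\theta_k$ for every $k$.

Serializability prevents the test for $e$ from looking at the real candidates after $e$. The padding stands in for them. It lets the test hold back an element that would conflict with many later ones.

Each $e\in G$ has a *turn* in the batch. The *past* at that turn consists of all earlier batches, the auxiliary randomness of this batch (that of Alg. 3 and the $W^i$), and the values $u_{e'}$ for $e'<e$. The variable $u_e$ is independent of the past.

**Lemma 4.1.** *For every eligible $e$ and every $Z\subseteq W$, we have $a_e\ge\alpha/2$ and $t/4\le s\,b_e(Z)/a_e\le4t$. The iteration reaches its unique fixed point within $|G|$ steps. The eligibility of $e$, the gain $a_e$, and the sets $X'_{<e}$ and $(Z_i)_{<e}$ are determined by the past at the turn of $e$.*

Eligibility only places the gains within constant factors of their initial values. Step 5 computes the exact decisions, and it does so quickly.

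**Lemma 4.2.** *From any state, a batch takes $O(\ell)$ rounds and $O(n\ell)$ queries in expectation.*

Both lemmas are proved in Appendix A.

## 5 Analysis of the Algorithm

### 5.1 Correctness of BO-2g

**Theorem 5.1.** *Under the range assumption, BO-2g is serializable. If $F$ is also nonnegative, its output satisfies $\mathbb EF(A)\ge F^*/2$.*

Given the past, an eligible element is accepted with probability $s$ and rejected with probability $s\,b_e/a_e$, where $a_e$ and $b_e$ are its true gains at that turn. Conditional on being decided, it therefore follows (1). Appendix A gives the details.

### 5.2 Scalability of BO-2g

**Theorem 5.2.** *For every submodular $F$ satisfying the range assumption, BO-2g uses $O(\ell^{20})$ rounds and $O(n\ell^{20})$ queries in expectation, where $\ell=\lceil\log_2(8nM)\rceil$.*

Apart from querying, a round only samples, sorts, compares and sums. The $u_e$ can be generated bit by bit. So for integer-valued $F$ with polynomial $M$ and an NC value oracle, the algorithm runs in expected polylogarithmic time on polynomially many processors.

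The proof rests on one quantity. The *defect* of a penalty $\psi$ on $G$ at density $p$ is

$$\operatorname{def}_p(\psi)=\frac1{p|G|}\ \mathbb E_{S\sim G(p)}\min_{D\subseteq S}\big(|D|+\psi(S\setminus D)\big).$$

It is small if a random sample becomes nearly free of conflicts after a few deletions. The deletions may use full knowledge of the sample, and the algorithm never computes them.

For a batch, put $q=1-(1-t/8)^H$. Since $Hx/2\le1-(1-x)^H\le Hx$ when $0\le Hx\le1$,

$$p\ge Hs/4,\qquad q\ge Ht/16\ge8t.\tag{3}$$

The first lemma says that our tests compete with the best deletions at these higher densities.

**Lemma 5.3.** *If $\operatorname{def}_p(\varphi_X)\le\eta$ and $\operatorname{def}_q(\chi_Y)\le\eta$ at the start of a batch, the expected number of ineligible elements is at most $|G|/4$.*

We bound the defects using the rest of the run. Each membership of an element in a batch is an *attempt*. An attempt is a *success* if the element is eligible and a *failure* otherwise. A success of $e$ is *clean* if, at its turn,

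$$\varphi(e\mid X\cup X'_{<e})\le\eta/2\quad\text{and}\quad\chi(e\mid Y\cup Y'_{<e})\le\eta/2.$$

An attempt of $e$ at level $j$ is *late* if $e$ has fewer than $H$ clean successes at levels at most $j+1$ in the rest of the phase, counting this attempt.

**Lemma 5.4.** *Condition on the history before a batch, and let $\Lambda$ be the expected number of its attempts that are late. Then both $\operatorname{def}_p(\varphi_X)$ and $\operatorname{def}_q(\chi_Y)$ are at most $\eta/2+2\Lambda/|G|$.*

So a batch with many expected failures has many expected late attempts. But backoff allows each element only $H$ late attempts on each level below $J$. This bounds the total number of attempts.

**Lemma 5.5.** *A phase on a class $(\alpha,\beta)$ retires at least $|Q|/4$ elements in expectation.*

A retired element has been decided or has lost a fraction of one of its gains. Under the range assumption this can happen only polylogarithmically often, which gives Theorem 5.2. Lemma 5.3 is proved in Appendix B, and the remaining steps are in Appendix C.

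### 5.3 Maximal feasible sets

The accepting half of BO-2g solves a general search problem.

**Corollary 5.6.** *Let $\psi$ be an integer-valued penalty on $n$ elements with marginals at most $M$. An inclusion-maximal set $S$ with $\psi(S)=0$ can be found in $O(\ell^{11})$ rounds and $O(n\ell^{11})$ value queries in expectation.*

**Example: minimal covers.** Let $f$ be monotone, submodular and integer-valued, with marginals at most $M$. Take $\psi(S)=f(V)-f(V\setminus S)$. The complement of the output is an inclusion-minimal set of value $f(V)$.

**Example: matroids.** For $m$ matroids with rank oracles $\rho_i$, take $\psi(S)=\sum_i(|S|-\rho_i(S))$ and $M=m$. The output is a maximal common independent set. The special case in which each matroid has a single circuit is maximal independent set in a hypergraph.

### 5.4 Uniformly random ordering

The experiments in [1] permute the elements at random to weaken dependencies. For general functions, this does not make the serial run parallelizable unless all of P can be parallelized.

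**Theorem 5.7.** *From any graph one can construct in NC a nonnegative, integer-valued submodular function, with polynomially bounded values and an NC value oracle, that has the following property. With probability at least $0.9$, the output of double greedy under a uniformly random order determines, by an NC computation, the lexicographically first maximal independent set of the graph.*

That set is P-complete to compute [19]. So a randomized NC algorithm that samples this output within total variation distance $0.1$ would place P in bounded-error randomized NC. The proof is in Appendix D.

## 6 Related Work

**Similar problem:** The transactional view and the serializability requirement come from [1]. Chen, Feldman and Karbasi [4] and Ene, Nguyen and Vladu [5] obtain ratio $1/2-\epsilon$ in $\tilde O(1/\epsilon)$ rounds. Ene and Nguyen [6] improve this to $O(\log(1/\epsilon))$ rounds, and to a constant in expectation. These algorithms need no range assumption and are faster than ours if only the objective value matters. They do not produce an execution of double greedy.

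Greedy maximal independent set in graphs can be reproduced in few rounds under a random order [7, 8]. For the hypergraph case of Corollary 5.6, the best published bounds we know are about $\sqrt n$ [17] and $\exp(O(\log(mn)/\log\log(mn)))$ [18]. The corollary needs the values of $\psi$: with only an independence test, even one matroid requires $\tilde\Omega(n^{1/3})$ rounds [17].

**Similar approach:** Exponential backoff is classical [10], and our levels resemble the desire levels of Ghaffari [11]. Building the padding with descending thresholds follows parallel algorithms for set cover and submodular cover [12, 13]. The accept test is in the spirit of online contention resolution [14], and its analysis uses the mixture argument behind PAC-Bayesian bounds [15]. Leaving candidates undecided is a form of thinning [20]. Liu and Yin [16] use fixed-point iteration to simulate single-site dynamics under a bounded-influence condition. In our setting the reject test and submodularity supply the contraction.

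## 7 Conclusion and Future Work

For submodular functions of polynomial range, double greedy can be executed serializably in polylogarithmically many rounds with nearly linearly many queries. This requires letting the algorithm schedule its transactions, since a uniformly random schedule is P-hard to reproduce.

Our results are theoretical. We have not optimized the exponents or constants, and they are too large for practical use. We do not know whether $O(\log(nM))$ rounds suffice, or whether the dependence on $M$ can be removed. It would also be interesting to apply backoff to constrained greedy algorithms.

## A Proofs of serial equivalence and of the cost of a batch

**Proof of Lemma 4.1.** Let $e$ be eligible. Since $X'\subseteq S_\ell\subseteq S_{\ell-1}$, we have $\varphi_X(e\mid X'_{<e})\le m^\ell_e\le1/2$. Hence $a_e\in[\alpha/2,2\alpha)$.

For $Z\subseteq W$ we have $\chi_Y(e\mid Z_{<e})\le\hat\mu_e\le1/32$, so $b_e(Z)\in[\beta/2,2\beta)$. Substituting $s=t\alpha/\beta$ gives the bounds on $s\,b_e(Z)/a_e$. In particular $\Gamma(Z)\subseteq W$.

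Whether $e\in\Gamma(Z)$ depends on $Z$ only through $Z_{<e}$. So the fixed point is unique, and $Z_i$ agrees with it on the first $i$ elements of $G$.

Finally, the padding and the $W^i$ do not use the $u_e$. Every other quantity computed for $e$ uses only $u_e$ and quantities computed for earlier elements, and $u_e$ itself affects only the membership of $e$ in the sets constructed. Induction on $k$ and $i$ gives the last claim. ∎

**Proof of Theorem 5.1.** At the turn of an eligible $e$, the decisions listed so far have produced the state
$$\big(A^0\cup X\cup X'_{<e},\ B^0\setminus(Y\cup Y'_{<e})\big).$$
The true gains there are $a_e$ and $b_e=b_e(Y')$. They are positive and determined by the past. Since $Y'=\Gamma(Y')$ and $s+4t\le1$, the conditional probabilities of acceptance and rejection are $s$ and $s\,b_e/a_e$. Their ratio is $a_e:b_e$.

Fix a transcript prefix and an element $e$. Sum these probabilities over all turns of $e$ at which the transcript so far equals that prefix. The gains are the same at all such turns, so the ratio is preserved. Decisions in a forced phase also obey (1), since a nonpositive gain stays nonpositive. The algorithm terminates almost surely by Theorem 5.2, whose proof does not use this theorem. Definition 3.1 follows. ∎

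**Proof of Lemma 4.2.** Steps 1–4 take $O(\ell)$ rounds and $O(n\ell)$ queries. Each application of $\Gamma$ takes one round and $O(n)$ queries. It remains to count these applications.

The map $\Gamma$ reverses inclusion and $Z_0\subseteq Z_1$, so consecutive iterates are nested. Let $d_i=\mathbb E|Z_i\triangle Z_{i+1}|$. Fix $i\ge1$ and call these two iterates $L\subseteq U$. Put
$$z_e=\chi_Y(e\mid U_{<e})-\chi_Y(e\mid L_{<e})\ge0,$$
which is determined by the past. For eligible $e$, Lemma 4.1 gives
$$\Pr[e\in\Gamma(L)\setminus\Gamma(U)\mid\text{past}]=\frac{s\beta z_e}{a_e}\le2tz_e,\qquad\Pr[e\in L\mid\text{past}]\ge\frac t4.$$
The second bound holds because $L$ is itself an image under $\Gamma$. Hence $d_{i+1}\le8\,\mathbb E\sum_{e\in L}z_e$.

Expand $\chi_Y(U)$ and $\chi_Y(L)$ into marginals along the order, and then apply (2):
$$\sum_{e\in L}z_e\le\chi_Y(U)-\chi_Y(L)\le\sum_{e\in U\setminus L}\chi_Y(e\mid W-e).$$
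The event $e\in U\setminus L$ is determined by the past and $u_e$. Given these, the summand for $e$ has mean
$$\mu_e=\mathbb E[\chi_Y(e\mid W-e)\mid W_{<e}].$$

Given $W_{<e}$, the estimate $\hat\mu_e$ is an average of $r$ independent variables in $[0,4]$ with mean $\mu_e$. By Hoeffding's inequality, the probability that $e$ is eligible and $\mu_e>1/16$ is at most $\exp(-r/8192)=\exp(-4\ell)$. All elements of $U$ are eligible, so
$$d_{i+1}\le8\big(d_i/16+4n\exp(-4\ell)\big)\le d_i/2+n^{-3}.$$
Thus $d_i\le2^{1-i}n+2n^{-3}$. There are at most $n+1$ applications of $\Gamma$, and their expected number is at most $2+\sum_{i=1}^n\min(1,d_i)=O(\ell)$. ∎

## B Upper bound on the expected number of failures

We prove Lemma 5.3. Write $g=|G|$ and $\psi=\varphi_X$. All marginals of $\psi$ are at most $\theta_0$.

### B.1 The padding

**Lemma B.1.** *If $\operatorname{def}_p(\psi)\le\eta$, then $\mathbb E\psi(P)\le\eta pg$ and $\mathbb E|P_0\setminus P|\le5\ell\delta pg$.*

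*Proof.* For every $k\ge0$ and $e\in P_k$ we have $\psi(e\mid P_k-e)\le\theta_k$. By (2) and $2\theta_k\ge1$, every $D\subseteq P_0$ satisfies
$$\psi(P_k)\le\psi(P_0\setminus D)+\theta_k|D|\le2\theta_k\big(|D|+\psi(P_0\setminus D)\big).$$
Therefore $\mathbb E\psi(P_k)\le2\theta_k\eta pg$. The case $k=\ell$ is the first claim.

Whether $e\in P_{k-1}$ survives into $P'_k$ is independent of $P'_k-e$. So, by (2),
$$\mathbb E\sum_{e\in P'_k}\psi(e\mid P'_k-e)=\frac{1-\delta}\delta\,\mathbb E\sum_{e\in P_{k-1}\setminus P'_k}\psi(e\mid P'_k)\le\frac{\mathbb E\psi(P_{k-1})}\delta.$$
Each element of $P'_k\setminus P_k$ contributes more than $\theta_k$ to the left side. Hence
$$\mathbb E|P'_k\setminus P_k|\le\frac{2\theta_{k-1}\eta pg}{\delta\theta_k}=4\delta pg.$$
The random deletions remove at most $\delta pg$ further elements in expectation. Summing over $k$ proves the second claim. ∎

### B.2 The accept test

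Fix $k\in\{1,\dots,\ell\}$. Write $S=S_{k-1}$ and $m_e=m_e^k$, and put
$$x_e=\min(1,m_e/\theta_{k-1}),\qquad\xi=\frac1g\sum_{e\in G}\mathbb Ex_e.$$
If $m_e>\theta_k$ then $x_e>1/2$. So at most $2\xi g$ elements fail threshold $k$ in expectation. We bound $\xi$ by estimating $\sum_{e\in P}x_e$ from both sides.

*Upper estimate.* Turn $P$ into $S$ one position at a time, from left to right. At position $e$ the other positions hold $S_{<e}\cup P_{>e}$, so $\psi$ changes by $(\mathbf 1_S(e)-\mathbf 1_P(e))\,m_e$. Summing gives
$$\sum_{e\in P}m_e=\sum_{e\in S}m_e+\psi(P)-\psi(S).$$
For $e\in S$ we have $m_e\le\theta_{k-1}$. For $k=1$ this is the bound on all marginals, and for $k>1$ it follows from $m_e^k\le m_e^{k-1}\le\theta_{k-1}$. Dividing by $\theta_{k-1}\ge1$ gives
$$\sum_{e\in P}x_e\le\sum_{e\in R}x_e+\psi(P).$$
The variable $x_e$ depends only on $R_{<e}$ and $P$, so it is independent of the event $e\in R$. By Lemma B.1,
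$$\mathbb E\sum_{e\in P}x_e\le s\xi g+\eta pg.\tag{4}$$

*Lower estimate.* Here $x_e$ need not be independent of the event $e\in P_0$, because both $S$ and the deletions from $P_0$ depend on all of $P_0$. We account for this by averaging over all possible choices.

For $\sigma\in\{0,1\}^g$, form $P^\sigma$ from $P_0$ by deleting its $i$-th element from the right whenever $\sigma_i=1$. For a fixed set $S'\subseteq G$ and fixed $\sigma$, define
$$x_e(S',\sigma)=\min\big\{1,\ \psi(e\mid S'_{<e}\cup P^\sigma_{>e})/\theta_{k-1}\big\},$$
$$\mathcal E(S',\sigma)=\exp\sum_{e\in G}\Big(\frac p2-\mathbf 1_{P_0}(e)\Big)x_e(S',\sigma).$$
The value $x_e(S',\sigma)$ is determined by $(P_0)_{>e}$. For fixed $x\in[0,1]$,
$$\mathbb E\exp(-x\mathbf 1_{P_0}(e))=1-p(1-\exp(-x))\le\exp(-px/2).$$
Revealing $P_0$ from right to left therefore gives $\mathbb E\,\mathcal E(S',\sigma)\le1$.

Let $\bar{\mathcal E}$ be the average of $\mathcal E(S',\sigma)$ over a uniform subset $S'$ of $R$ and independent Bernoulli$(\delta)$ bits $\sigma_i$. Since $R$ is independent of $P_0$, we have $\mathbb E\bar{\mathcal E}\le1$, and so $\mathbb E\ln\bar{\mathcal E}\le0$.

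Put $d=|P_0\setminus P|$. The choices with $S'=S$ and $P^\sigma=P$ have total weight $2^{-|R|}\delta^d(1-\delta)^{|P|}$ in this average. Keeping only those choices gives
$$\mathbb E\Big[\frac p2\sum_{e\in G}x_e-\sum_{e\in P_0}x_e\Big]\le\mathbb E\Big[|R|\ln2+d\ln\frac1\delta+2\delta|P|\Big].\tag{5}$$

*Combining the estimates.* We have $\sum_{e\in P_0}x_e\le\sum_{e\in P}x_e+d$. Together with (4), (5) and Lemma B.1, this gives
$$\Big(\frac p2-s\Big)\xi\le s+5\ell\delta p\Big(1+\ln\frac1\delta\Big)+2\delta p+\eta p\le s+8\ell\delta p\ln\frac3\delta.$$
By (3), $s\le4p/H\le p/4$. Hence $\xi\le16/H+32\ell\delta\ln(3/\delta)$. Summing over the $\ell$ thresholds, the expected fraction of $G$ that fails the accept test is at most
$$\frac{32\ell}H+64\ell^2\delta\ln\frac3\delta\le\frac1{16}+\frac1{16}=\frac18.$$

### B.3 The reject test

The marginals of $\chi_Y$ are at most $4$. So $\operatorname{def}_q(\chi_Y)\le\eta$ implies $\mathbb E\chi_Y(G(q))\le4\eta qg$.

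Couple $S'\sim G(4t)$ and $S''\sim G(q)$ independently across elements so that $S'\subseteq S''$. We have $\mathbb E\hat\mu_e=\mathbb E\chi_Y(e\mid S'-e)$, and (2) gives
$$(q-4t)\sum_{e\in G}\mathbb E\hat\mu_e=\mathbb E\sum_{e\in S''\setminus S'}\chi_Y(e\mid S')\le\mathbb E\chi_Y(S'')\le4\eta qg.$$
By (3), $\sum_e\mathbb E\hat\mu_e\le8\eta g$. By Markov's inequality, at most $256\eta g\le g/8$ elements fail the reject test in expectation. Adding the bounds for the two tests proves Lemma 5.3. ∎

## C Proof of the bound on rounds

**Proof of Lemma 5.4.** Let $s,t,p,q$ refer to the given batch, at level $j$. We build a sample from $G(p)$ out of the algorithm's own future coins.

Give each $e\in G$ a row of $H$ slots. At each of its first $H$ clean successes at levels at most $j+1$, starting with this batch, fill its next slot with the bit $\mathbf 1[u_e<s/2]$, using the $u_e$ of that attempt. Call these bits *real*. When the phase ends, fill the remaining slots with fresh Bernoulli$(s/2)$ bits.

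By Lemma 4.1, whether a turn is a clean success is determined by its past. So each slot is selected before its bit is drawn, each bit is Bernoulli$(s/2)$ given all earlier information, and every slot is filled exactly once. It follows that the completed array has independent entries. Indeed, for any fixed array $\omega$, the running product of
$$\frac{\mathbf 1[\text{bit}=\omega_{\text{slot}}]}{\Pr[\text{Bernoulli}(s/2)=\omega_{\text{slot}}]}$$
is a martingale of mean one.

Let $S$ be the set of elements whose row contains a $1$. Then $S\sim G(p)$. Let $D\subseteq S$ consist of those with no real $1$. Only elements whose present attempt is late receive any fresh bits. So, by (3),
$$\mathbb E|D|\le\frac s2H\Lambda\le2p\Lambda.$$

At a level at most $j+1$, the acceptance threshold is at least $s/2$. Hence every element of $S\setminus D$ is accepted at a clean success. Add these elements in their order of acceptance. By supermodularity, each has a marginal no larger than it had in the real run, which was at most $\eta/2$. Thus $\varphi_X(S\setminus D)\le\eta|S|/2$, and
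$$\operatorname{def}_p(\varphi_X)\le\eta/2+2\Lambda/|G|.$$

For $\chi_Y$, use instead the bit $\mathbf 1[s'\le u_e<s'+t/8]$, where $s'$ and $t'\ge t/2$ are the parameters of the batch in which the attempt occurs, and use fresh Bernoulli$(t/8)$ bits. By Lemma 4.1 the rejection interval has length at least $t'/4\ge t/8$, so a real $1$ implies rejection. Now $S\sim G(q)$ and $\mathbb E|D|\le(t/8)H\Lambda\le2q\Lambda$. The rest of the argument is the same. ∎

**Proof of Lemma 5.5.** We first count late attempts. Consider two consecutive attempts of $e$ at a level $j<J$. Either the first is a success, or $e$ moves to level $j+1$ and can return only through a success at that level. In both cases the success is clean, because $e$ remains active afterwards and penalty marginals only grow. So an attempt followed by $H$ more attempts at level $j$ is not late. The phase therefore has at most $JH|Q|$ late attempts on levels below $J$.

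Next we count failures. Consider a batch at a level below $J$, conditional on its history. If $\Lambda\le\eta|G|/4$, Lemmas 5.4 and 5.3 bound its expected number of failures by $|G|/4$. Otherwise that number is at most $|G|<4\Lambda/\eta$. In either case it is at most $|G|/4+4\Lambda/\eta$.

At level $J$, the probability that any of $R,W,P_0,W^1,\dots,W^r$ is nonempty is at most
$$nt(5+H/2+4r)\le257n\,2^{-J}\le1/4.$$
If all are empty, every element of $G$ is eligible, since its two penalty marginals are at most $\eta/2$. So such a batch has at most $|G|/4$ expected failures.

Let $N\le T|Q|$ be the number of attempts in the phase and $N_f$ the number of failures. Summing over batches gives
$$\mathbb EN_f\le\tfrac14\mathbb EN+4JH|Q|/\eta.$$

Each element starts at level $0$, so it has no more successes at positive levels than it has failures. A success at level $0$ decides the element with conditional probability at least $1/(4H)$, by Lemma 4.1. Each element thus has at most $4H$ such successes in expectation. Therefore $\mathbb EN\le2\,\mathbb EN_f+4H|Q|$, and
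$$\mathbb EN\le(16JH/\eta+8H)|Q|=O(\ell^8)|Q|.$$

If more than half of $Q$ is active at the end of the phase, each of the $T$ batches contained at least $|Q|/(2(J+1))$ elements. By Markov's inequality this has probability at most $1/2$ when $C$ is large enough. So at least $|Q|/4$ elements retire in expectation. ∎

**Proof of Theorem 5.2.** Let $\lambda(x)=1+\ln x$ for $x\ge1$, and $\lambda(x)=0$ for $x\le0$. By the range assumption, this defines $\lambda$ on all gains. Put
$$\Phi=\sum_{e\in B\setminus A}\big(1+\lambda(a_e)+\lambda(b_e)\big).$$
The potential never increases, and $|B\setminus A|\le\Phi\le3\ell|B\setminus A|$.

Deciding an element lowers $\Phi$ by at least $1$. If an undecided element retires, one of its gains has fallen to at most $1-\eta/4$ times its value at the start of the phase. This lowers $\Phi$ by at least $\eta/4$.

There are at most $\ell^2$ classes, so $|Q|\ge|B\setminus A|/\ell^2$. By Lemma 5.5, a phase lowers $\Phi$ in conditional expectation by at least
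$$\frac{\eta|Q|}{16}\ge\frac{\eta\,\Phi}{48\ell^3}=\Omega(\ell^{-9})\,\Phi.$$
The same holds for a forced phase. Initially $\Phi\le3\ell n$, and $\Phi\ge1$ until the algorithm stops. So the expected number of phases is $O(\ell^{10})$.

A phase has $O(\ell^9)$ batches. By Lemma 4.2, it costs $O(\ell^{10})$ rounds and $O(n\ell^{10})$ queries in conditional expectation, including the retirement checks. The theorem follows. ∎

**Proof of Corollary 5.6.** Maintain a set $A$ with $\psi(A)=0$, initially empty. While
$$Q=\{e\notin A:\psi(A+e)=0\}$$
is nonempty, run a phase on $Q$ with $\varphi(S)=\psi(A\cup S)$ and $s=t$. Omit the reject test, all rejections and all conditions involving $\chi$.

An accepted element has marginal at most $\theta_\ell=1/2$. By integrality that marginal is zero, so $\psi(A)$ stays zero.

Appendices B.1 and B.2 use only that $\varphi$ is a penalty with marginals at most $\theta_0$. The proofs of Lemmas 5.4 and 5.5 apply with the parts about $\chi$ removed, since a success at level $0$ is now accepted with probability $1/H$.

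A retired element has been accepted or has a positive marginal, so it never returns to $Q$. Each phase thus shrinks $Q$ by a quarter in expectation, and $O(\ell)$ phases suffice in expectation. When $Q$ is empty, monotonicity shows that $A$ is maximal. ∎

## D Hardness of the uniformly random order

We prove Theorem 5.7 in two steps. For a penalty $\psi$, a *greedy scan* goes through the elements in order and keeps each one if $\psi$ remains zero.

**From the graph to a random scan.** Let the graph have vertex set $[m]$ and edge set $E$. Put $\Delta=100m^2$, $w=2m\Delta$ and $k_i=i\Delta$. Let $I$ be the union of disjoint groups $I_1,\dots,I_m$, each of size $w$, and define
$$\psi(S)=\sum_{ij\in E}\big[|S\cap I_i|-k_i\big]_+\,\big[|S\cap I_j|-k_j\big]_+.$$
Products of nonnegative monotone supermodular functions are supermodular. So $\psi$ is an integer-valued penalty, and its marginals are at most $c=mw$.

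Generate a uniform order by independent uniform arrival times in $[0,1]$. Let $\tau_i$ be the time of arrival number $k_i+1$ in $I_i$. At time $(k_i+\Delta/2)/w$, the number of arrivals in any one group has mean $k_i+\Delta/2$ and variance at most $w/4$. By Chebyshev's inequality, it deviates from its mean by $\Delta/2$ or more with probability at most $w/\Delta^2$. If this happens for neither $I_i$ nor $I_{i+1}$, then $\tau_i<\tau_{i+1}$. Hence $\tau_1<\dots<\tau_m$ with probability at least $1-2mw/\Delta^2=0.96$.

The scan keeps the first $k_i$ arrivals of $I_i$. It keeps the next one exactly when no neighbor $j$ has already exceeded $k_j$. If it refuses that arrival, it refuses all later ones from $I_i$. So when the $\tau_i$ are increasing, the scan's output $S$ makes $\{i:|S\cap I_i|>k_i\}$ the lexicographically first maximal independent set.

**From the scan to double greedy.** Let $h=1+\lceil(2c+1)\ln(100|I|)\rceil$. Let $V=I\times[h]$ consist of $h$ copies of each element, and let $\pi:V\to I$ be the projection. Define
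$$F(S)=(2c+1)|\pi(S)|-2\psi(\pi(S))+2c\,|V\setminus S|.$$
The function $X\mapsto(2c+1)|X|-2\psi(X)$ is nonnegative, monotone and submodular, and so is its composition with $\pi$. Thus $F$ is nonnegative and submodular. It is integer-valued, polynomially bounded and computable in NC.

Consider a copy $e$ of $v\in I$. If $v\notin\pi(A)$ and $\psi(v\mid\pi(A))=0$, then $a_e=1$. Otherwise $a_e<0$. Moreover $b_e=2c$ whenever another copy of $v$ is still in $B$.

Realize the decision on $e$ by a uniform coin $u_e$, and call $e$ *lucky* if $u_e<1/(2c+1)$. By the choice of $h$, with probability at least $0.99$ every $v$ has a lucky copy that is not its last copy in the order. On this event the following hold.

- Copies of $v$ before its first lucky copy are rejected.
- The first lucky copy is accepted exactly when $\psi(v\mid\pi(A))=0$.
- All later copies have $a_e<0$ and are rejected.

So the final set $\pi(A)$ is the output of a greedy scan in the order of the first lucky copies. By symmetry, that order is uniform conditional on this event. With probability at least $0.99\cdot0.96>0.9$, counting the elements of $\pi(A)$ in each group therefore recovers the lexicographically first maximal independent set. ∎
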